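# Growth-Rate Analysis without Monotonicity: Subtraction under Loop Bounds with Slack, and De-allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2010, Ben-Amram showed that polynomial growth is decidable for a core language $L_r$ with bounded loops, addition, multiplication and resets. He attributed this to monotonicity, remarked that exact subtraction destroys decidability, and left the analysis of memory de-allocation as a challenge.

This paper shows how to do without monotonicity. We consider non-deterministic integer programs with addition, subtraction and resets, in which `loop X` iterates at most $|X|+B$ times. Here $X$ is a computed value and $B$, the *slack*, is a read-only input. We prove that it is decidable whether a given output is polynomially bounded, even if other variables and the running time are not. For such an output we compute a bound that is tight, up to a constant factor, at every input with large enough slack. Without slack the problem is undecidable. The positive results extend to multiplication when degrees stay bounded.

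As an application we treat $L_r$, under its original loop semantics, with allocation and release of blocks of computed size. For programs that never release more than they hold, polynomial space is decidable. When it holds, we compute a bound on peak memory that is tight on all large inputs.

## 1 Introduction

A complexity analyser for a general programming language must sometimes fail. For a weak *core language*, into which real programs are abstracted, one can hope for an analyser that never does. Ben-Amram, Jones and Kristiansen [4] achieved this for polynomial growth in a language with non-deterministic choice, addition, multiplication, and loops bounded by computed values. Ben-Amram [1] added resets, obtaining the language $L_r$, and asked which features really stand in the way of decidability.

The lesson drawn in [1] was that the analysis rests on monotonicity. This is a serious limitation. An analysis that must replace $X-Y$ by $X+Y$ cannot see that two large counters stay close, or that a program returns the memory it takes. Accordingly, [1, Section 7] leaves de-allocation open.

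We show that cancellation can be analysed exactly. The obstacle is that subtraction turns a loop into a *test*, since `loop X` cannot run its body when $X$ has been counted down to zero. We remove this test by letting every loop overrun its bound by $B$ iterations, where $B$ is an extra input. This is an over-approximation, so it is sound for abstraction. For additive programs it restores decidability, even though signed, computed values control the loops.

The analysis also yields tight bounds, and these hold pointwise. A bound such as $|X-Y|\cdot|U|$ describes the worst case correctly also at inputs where $X$ and $Y$ are huge and nearly equal. When only monotone variables control loops, the slack can be eliminated again, and this gives the result on de-allocation.

**Related work.** The analysis of [4] was extended to flowcharts in [6]. Loops that must run to completion lead to undecidability [5]. The closest results to ours are those of Ben-Amram and Hamilton [2, 3], who compute tight multivariate bounds for the monotone language. They admit signed inputs but not subtraction, so their worst case occurs on non-negative data. Our upper bound borrows from [2] the idea of cutting a run into idempotent factors.

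Suppose that computed values never control loops and that growth is measured against the length of the run. Then signed linear programs are integer-weighted automata, whose polynomial growth was characterized by Schützenberger [12]; see also [7, 8]. We use that result, and our trace argument comes from the same theory. The new difficulty is the feedback from values to iteration counts: a path may be pumped only as far as the values it computes allow, and these values may cancel. We also use the invariant computation of Hrushovski, Ouaknine, Pouly and Worrell [9], and linear-algebraic fixed points in the style of [11]. Our undecidability proof adapts the budget technique for lossy counter machines [10].

## 2 Problem Statement

**Syntax.** The language $L_\pm$ has variables $X_1,\dots,X_n$ and the following grammar.

```
e ::= X | X + Y | X - Y | 0
C ::= skip | X := e | C1 ; C2 | choose C1 or C2 | loop X {C}
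```

One variable, $B$, is never assigned. The variable of a loop is not assigned in its body.

**Data.** A *state* is a vector $v\in\mathbb Z^n$ with $B(v)\ge1$. Every state is a possible input.

**Command semantics.** Assignments are exact and choice is non-deterministic. The command `loop X {C}` performs `C` any number of times from $0$ to $|X|+B$. We call this limit the *allowance*. An execution is *frugal* if no run of a loop uses more than half its allowance.

**Goals of the analysis.** Fix an output variable $Z$. Let $W(v)$ be the largest final value of $|Z|$ over executions from $v$. Let $W^\circ(v)\le W(v)$ be the largest over frugal executions. Running time and intermediate values reduce to this setting by the usual instrumentation.

**THEOREM 2.1.** *It is decidable, for a program of $L_\pm$, whether $W$ is polynomially bounded. If it is, one can compute polynomials $q_1,\dots,q_s$ for which there exist constants $c,b$ such that*
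$$W(v)\le c\max_i|q_i(v)|\quad\text{for all states } v,\qquad W^\circ(v)\ge \tfrac1c\max_i|q_i(v)|\quad\text{whenever }B(v)\ge b.$$

Now allow expressions `X * Y` as well. A program has *bounded degree* if, for some $D$, every variable holds a polynomial of degree at most $D$ in the inputs after every control path.

**THEOREM 2.2.** *Theorem 2.1 also holds for programs with multiplication that have bounded degree. The algorithm need not be given $D$. These programs include all those whose values are polynomially bounded throughout the computation.*

The language $L_r$ of [1] works over $\mathbb N$ with expressions `X`, `X+Y`, `X*Y` and `0`. It has no slack: `loop X` iterates at most $X$ times. Take its assignments to be exact. Add commands `alloc X` and `free X`, which add $X$ to a *balance* or subtract it; the balance is initially zero. Let $S(x)$ be the largest absolute value of the balance at any moment of any execution on input $x$. If the program never releases more than it holds, $S$ is its peak memory use.

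**THEOREM 2.3.** *For $L_r$ with `alloc` and `free`, it is decidable whether $S$ is polynomially bounded. If it is, one can compute polynomials $q_i$ such that $S(x)=\Theta(\max_i|q_i(x)|)$ on all inputs whose entries exceed some constant.*

**THEOREM 2.4.** *If the allowance in $L_\pm$ is changed to $|X|$, polynomial boundedness of $W$ is undecidable.*

**An example.** In the following program, $X$ and $Y$ grow exponentially.

```
loop N { Y := Y+X; X := X+X; X := X+U };
T := X-Y;  Z := 0;
loop T { Z := Z+A }
```

Each iteration of the first loop adds just $U$ to $X-Y$. Hence
$$W=\Theta\big(|A|\,(B+|X-Y|+|U|(|N|+B))\big).$$
The next program takes exponential time and allocates an exponential total, but its peak memory is $NU$.

```
E := N;  loop N { E := E+E };
loop E { T := 0; loop N { alloc U; T := T+U }; free T }
```

## 3 Background

The analysis in [1] looks for a witness to fast growth, and keeps track of a *context*, the set of variables known to be zero. We keep both ideas. Our witnesses are chains of loops, and our contexts are ideals of polynomials known to be zero. We rely on two algorithms.

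**THEOREM 3.1** ([9]). *Given a morphism from words to rational square matrices, and a regular language, one can compute equations for the Zariski closure of the image of the language.*

This is the computation of strongest polynomial invariants for an affine program whose variables are the matrix entries.

A *$\mathbb Z$-rational series* is a function $w\mapsto\alpha\mu(w)\beta$, where $\mu$ is a morphism to integer matrices and $\alpha,\beta$ are integer vectors. These series include the indicators of regular languages. They are effectively closed under linear combinations, pointwise products and Cauchy products.

**THEOREM 3.2** ([12, 7]; see [8, Theorem II.20]). *It is decidable whether a $\mathbb Z$-rational series is bounded in absolute value by a polynomial in the length of the word.*

We also use three classical facts.

- A non-zero algebraic integer whose conjugates all have modulus at most 1 is a root of unity (Kronecker).
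- Given a finite monoid and $m$, every long enough sequence of its elements contains $m$ consecutive non-empty segments with the same idempotent product (Ramsey).
- In an algebra of real $\nu\times\nu$ matrices, all of trace zero, every product of $\nu$ elements is zero.

## 4 A Criterion for (Lack of) Polynomial Bounds

### 4.1 Ingredients

Fix a program of $L_\pm$ and consider its control-flow graph. Every loop has a *head*, where each iteration starts and ends. *Paths* in this graph ignore allowances. A path is *complete* if it leads from the start of the program to its end.

A path $w$ acts on polynomials in the program variables by substitution: $(wq)(v)$ is the value of $q$ after following $w$ from $v$. Thus $(ww')q=w(w'q)$. On linear forms, $w$ acts by an integer matrix $\mu(w)$. The *type* of $w$ is $\mu(w)\bmod 3$, so types lie in a finite monoid.

A *round* of a loop is a sequence of one or more complete iterations. It is *idempotent* if its type is. Rounds fix $B$ and the variable of their loop.

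**Definition 4.1.** A *chain of height $h\ge0$* is a complete path, factored as
$$u_0\,z_1^n\,u_1\cdots z_h^n\,u_h,$$
with the following properties. Each $z_i$ is an idempotent round of some loop, whose variable we call $Y_i$. Putting $Y_{h+1}=Z$, each of the *links*
$$\lambda_i=u_0z_1^nu_1\cdots u_{i-1}\,(z_i^{n+1}-z_i^n)\,u_i\,Y_{i+1}\qquad(1\le i\le h)$$
is a non-zero linear form. The *source* of the chain is the linear form $\sigma=u_0Y_1$.

Informally, one more repetition of $z_i$ changes the bound of the next loop in the chain. Consider two conditions.

- **(C1)** The heights of chains are bounded.
- **(C2)** For every $h$, condition (C2$_h$) holds: in chains of height $h$, the coefficients of the source and links are bounded by a polynomial in the length of the path.

For example, `loop N { T:=0; loop Z {T:=T+U}; Z:=T }` violates (C1), and `loop N {Z:=Z+Z}` violates (C2).

**THEOREM 4.2.** *$W$ is polynomially bounded if and only if (C1) and (C2) hold.*

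Necessity is proved in Section 4.4 and sufficiency in Section 5.

### 4.2 Deciding the criterion

**LEMMA 4.3.** *The conjunction of (C1) and (C2) is decidable.*

*Proof.* Let $p,p'$ range over loop heads and the end of the program. Let $Y_p$ be the loop variable or $Z$, respectively. Let $A_0(p)$ be the Zariski closure of the set of matrices of paths from the start to $p$. Let $A_{h+1}(p')$ be the closure of
$$\{az^nu : a(z^{n+1}-z^n)uY_{p'}\ne0\}.$$
Here $a\in A_h(p)$ for some head $p$, the matrix $z$ lies in the closure of the matrices of idempotent rounds at $p$, and $u$ lies in the closure of the matrices of paths from $p$ to $p'$. These sets are computable by Theorem 3.1 and elimination.

A dense set remains dense in any open subset. By induction, therefore, $A_h(p')$ is the closure of the matrices of actual paths to $p'$ carrying $h$ non-zero links. The sets decrease with $h$. By Noetherianity the tuple $(A_h(p))_p$ reaches a fixed point, which we can detect. Condition (C1) says that its component at the end of the program is empty.

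If (C1) holds, only finitely many heights need to be checked for (C2). For a given $h$, map each well-formed word $u_0\#z_1\#u_1\#\cdots\#u_h$ to
$$(1+\|\sigma\|_2^2)\prod_i\|\lambda_i\|_2^2,$$
and map all other words to 0. Well-formedness is a regular condition, and the value is a polynomial in the entries of the matrices $\mu(u_i),\mu(z_i)$. So this is a $\mathbb Z$-rational series. It is non-zero exactly on chains, where every factor is at least 1. Its growth is thus polynomial exactly when (C2$_h$) holds, and Theorem 3.2 applies. ∎

### 4.3 Schemes

For each loop and each idempotent type of its rounds, fix a round of that type whose matrix has minimal rank. Call it the *anchor* of the type. Anchors occur only in proofs and are never computed.

**Definition 4.4.** A *scheme* is a complete path in which *groups*
$$e\,z_1^{k_1}\cdots z_s^{k_s}\qquad(s\ge0)$$
may be inserted at visits to loop heads. The exponents are variables, all distinct. A group of a loop has one of two forms:

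1. All $z_i$ equal one idempotent round $z$ of the loop, and $e=z^n$.
2. The round $e$ is an anchor of the loop and $z_i=x_ie$. Here $x_i$ is a round in which groups of inner loops may be inserted, and $x_i$ has the type of $e$.

The type of a group is that of $e$, whatever the exponents. Each power $z_i^{k_i}$ is a *block*. Substituting natural numbers $k$ into a scheme $P$ gives a path $P(k)$, called an *instance*.

Number the blocks $1,\dots,r$ in the order in which they end, and let $k_j$ be the exponent of block $j$. Let $w_j(k)$ be the path leading to the first occurrence of block $j$, with all enclosing blocks in their first repetition. Let $Y_j$ be the variable of its loop. Put
$$f_j(k)=w_j(k)Y_j,\qquad f_{\rm out}(k)=P(k)Z.$$
These are linear forms whose coefficients are functions of $k$. The form $f_j$ involves only blocks that end before $j$ begins.

Write $i\to j$ if $f_j$ depends on $k_i$, where $j$ may be "out". A *route* is a sequence $j_1\to\cdots\to j_t\to{\rm out}$. A block is *relevant* if it starts a route.

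**LEMMA 4.5.** *Let $f(k)$ be a coefficient of some $f_j$ or of $f_{\rm out}$.*

*(a) If $f$ depends on $k_i$, this is witnessed by two arguments with positive entries that differ only in $k_i$.*

*(b) If $f(k)=O((1+|k|)^d)$ outside the zero set of a non-zero polynomial, then $f$ is a polynomial of degree at most $d$.*

*Proof.* Fix all exponents except one, belonging to a block $z^\kappa$. Each occurrence of this block is immediately preceded by the round $e$ of its group. We have $\ker\mu(z)^n=\ker\mu(e)$; in the second form this follows from minimality of rank.

We may therefore multiply each occurrence of $\mu(z)^\kappa$, working from right to left, by the projection onto the invertible part of $\mu(z)$. It follows that, for all $\kappa\ge0$,
$$f=\sum_\rho p_\rho(\kappa)\rho^\kappa,\tag{1}$$
where the $p_\rho$ are polynomials and each $\rho$ is a product of non-zero eigenvalues of $\mu(z)$.

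A sum with non-zero bases $\rho$ that vanishes for large $\kappa$ vanishes for all $\kappa$. This gives an *identity principle*: if a function on $\mathbb N^r$ has the form (1) on every axis-parallel line, and vanishes wherever a polynomial $c\ne0$ does not, then it is zero. Indeed, it vanishes on all lines in direction $k_1$ where the leading coefficient of $c$ in $k_1$ is non-zero. Now fix $k_1$ and use induction on $r$. Applying the principle to a first difference of $f$ proves (a).

For (b), take a line on which the exceptional polynomial is not identically zero. The bases $\rho$ that occur in (1) have modulus at most 1. They are closed under conjugation because $f$ has rational values. Hence they are roots of unity, and each eigenvalue $\alpha$ that is a factor of such a $\rho$ is a unit.

We now use Minkowski's congruence argument. Since $z$ is idempotent modulo 3, the number $(\alpha^2-\alpha)/3$ is an algebraic integer. So $\alpha\equiv1$, and hence $\rho\equiv1\pmod 3$. The algebraic integer $(\rho-1)/3$ has all conjugates of modulus below 1, so $\rho=1$.

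Thus the $(d+1)$-st difference of $f$ vanishes on these lines, and by the identity principle it vanishes everywhere. This holds in each direction, so $f$ is a polynomial. Growth along a generic ray bounds its total degree by $d$. ∎

**LEMMA 4.6.** *Assume (C2$_0$), …, (C2$_h$). There is $d$ such that, in every scheme, $f_{\rm out}$ is a polynomial in $k$ of degree at most $d$, and so is $f_j$ whenever $j$ starts a route with $t\le h$ arrows. Such a route also implies the existence of a chain of height $t$.*

*Proof.* Instances have length $O((1+|k|)^a)$, where $a$ is the loop-nesting depth of the program. Let $d$ be $a$ times the largest exponent in the assumed bounds. Lemma 4.5(b) handles $f_{\rm out}$. We continue by induction on $t$, for all schemes at once.

First suppose that no block of the route $j_1\to\cdots\to j_t\to{\rm out}$ lies inside another block. By induction, the first differences witnessing its arrows are non-zero polynomials in $k$. Where none of them vanishes and all exponents are at least $n$, the instance is a chain of height $t$ with source $f_{j_1}(k)$. Now (C2$_t$) and Lemma 4.5(b) give the claim.

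Otherwise, let $j$ be the last block of the route that lies inside another. Replace the outermost block $(xe)^\kappa$ containing it by
$$(x'e)^{\kappa'}\;x\;e\,(x''e)^{\kappa''},$$
where $x',x''$ are copies of $x$ with fresh variables. Repeat inside the middle copy $x$ until no block encloses $j$. The result is a scheme. We check that the route survives, with blocks keeping their names in the middle copies.

- Setting each $\kappa'$ to 0 recovers the old functions $f_{j_1},\dots,f_j$. So the arrows up to $j$ survive, and it suffices to prove the claim for the new $f_{j_1}$.
- Every old instance with positive exponents is a new instance. By Lemma 4.5(a), the arrows leaving later blocks survive.
- For the arrow leaving $j$, take two positive old instances witnessing it. Pass from one to the other by changing the exponent at one occurrence of $j$ at a time, from left to right. Some step changes the value at the target of the arrow. The two paths of that step are new instances differing only in $k_j$.

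After at most $t$ such transformations we are in the first case. ∎

### 4.4 Necessity

For the applications we prove a slightly stronger statement. Let $\iota(b,y)$ be a vector of $n$ distinct non-constant monomials in parameters $b,y_1,y_2,\dots$, whose $B$-component is $b$. The identity map is an example.

**LEMMA 4.7.** *If $W^\circ(\iota(b,y))$ is polynomially bounded for integers $1\le b\le\min_i y_i$, then (C1) and (C2) hold.*

*Proof.* We prove (C2$_h$) by induction on $h$. Take a chain of height $h$ and length $L$. Replace each $z_i^n$ by the group $z_i^nz_i^{k_i}$, and write $f_{h+1}=f_{\rm out}$. If $h\ge1$, Lemma 4.6 shows that $f_2,\dots,f_{h+1}$ are polynomials of degree at most some $d\ge1$. So are the links, viewed as functions of $k$. All constants below are independent of the chain, for fixed $h$.

*The links.* The links $\lambda_2,\dots,\lambda_h$ belong to a chain of height $h-1$, so they are polynomially bounded. Vary $k_1$ alone. These links all remain non-zero for at least $d+1$ values in $\{0,\dots,hd\}$. At those values $f_2$ is the source of a chain of height $h-1$ and length $O(L)$. Interpolation bounds $\lambda_1=f_2(1)-f_2(0)$ polynomially.

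*An execution.* Let $v$ be a state whose entries are divisible by $N$, with $B(v)\ge cL$ and all $\lambda_i(v)\ne0$. For $h=0$ and $c\ge2$, clearly $W^\circ(v)\ge|\sigma(v)|$. For $h\ge1$ and large enough $c$, we claim
$$W^\circ(v)\ge\Big(\frac N{cL}\Big)^h\big(B(v)+|\sigma(v)|\big).\tag{2}$$

Choose $k_1,k_2,\dots$ in turn, subject to $k_i\le T_i/(4hL)$, where $T_i=B(v)+|f_i(k)(v)|$. This keeps the execution frugal. At step $i$, exclude the at most $hd$ values of $k_i$ that make a later link vanish at $v$, the later exponents being 0.

As a function of $k_i$, the value $f_{i+1}(k)(v)$ is a non-constant polynomial. Its values are multiples of $N$, each taken at most $d$ times. So some permitted $k_i$ gives $|f_{i+1}(k)(v)|\ge NT_i/(cL)$. This proves (2).

*The source.* Take $N=1$ and $v=\iota(b,y)$, with $(b,y)$ in a box of constant side at $(cL,2cL,\dots,2cL)$. Enlarge $c$ if necessary to keep $b\le\min y_i$. The hypothesis now bounds $\sigma\circ\iota$ polynomially in $L$ at the points of the box where $\prod_i\lambda_i\circ\iota\ne0$.

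This product is a non-zero polynomial of bounded degree. If the side is large enough, those points therefore determine every polynomial of degree at most $\deg\iota$. Up to translation there are finitely many such point sets. Interpolation thus bounds the coefficients of $\sigma\circ\iota$, which are those of $\sigma$, polynomially in $L$. This proves (C2$_h$).

Finally, fix any chain and a permitted point $(b,y)$ at which its links are non-zero. They are non-zero at $\iota(Nb,Ny)$ for all large $N$, and (2) gives $W^\circ=\Omega(N^h)$ there. So $h$ is at most the degree of the assumed bound, which proves (C1). ∎

## 5 Computing Tight Bounds

Throughout this section, assume (C1) and (C2).

### 5.1 The lower bound

Fix a scheme $P$ and a state $v$. For a polynomial $f=\sum_\alpha c_\alpha k^\alpha$ whose coefficients are polynomials in the program variables, put
$$\|f\|=\sum_\alpha|c_\alpha(v)|K^\alpha.$$
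Here the numbers $K_j$ are defined, for relevant blocks in increasing order, by
$$K_j=B(v)+\|f_j\|.$$
Let $F_P(v)=\|f_{\rm out}\|$. This is the output one would expect if each block could be repeated $K_j$ times and no accidental cancellation occurred.

By Lemma 4.6 and (C1), the degrees of these polynomials and the lengths of routes are bounded independently of $P$. Expanding the definition, $F_P$ is a finite sum of absolute values of polynomials of degree at most some $D$, again independent of $P$. All these polynomials, over all $P$, span a finite-dimensional space. Hence there is a sum $F$ of finitely many functions $F_P$ such that
$$F_P=O(F)\quad\text{for every scheme }P.\tag{3}$$

The danger in executing a scheme is that a loop bound may drift through zero while an enclosing block is being repeated. We show that for a scheme attaining $F$, with suitably chosen exponents, this does not happen.

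**LEMMA 5.1.** *There are $c,b$ such that $W^\circ(v)\ge F(v)/c$ whenever $B(v)\ge b$.*

*Proof.* Otherwise there is a sequence of states along which $B\to\infty$, $F>0$ and $W^\circ/F\to0$. Choose $P$ with the fewest blocks such that $F_P/F$ does not tend to 0. Pass to a subsequence on which $F_P=\Theta(F)$. Deleting an irrelevant block does not change $F_P$, so all blocks of $P$ are relevant.

*Step 1: every block matters.* Let $\Phi_j(\theta)$ be $F_P$ recomputed with $K_j$ multiplied by $\theta$, the later $K_i$ changing accordingly. This is a polynomial in $\theta$ with non-negative coefficients. Its value at 0 is $F_{P'}$, where $P'$ is $P$ with block $j$ deleted. By minimality that value is $o(F_P)$. So eventually
$$\Phi_j(\theta)\ge\theta F_P/2\qquad\text{for all }\theta\ge1.\tag{4}$$

*Step 2: loop bounds drift slowly.* Let $\ell_1,\dots,\ell_s$ be the blocks enclosing $j$. Let $g_j(k,i)$ be the linear form giving $Y_j$ at the occurrence of $j$ that follows $i_a$ full repetitions of each $\ell_a$. Thus $g_j(k,0)=f_j(k)$. We claim that $g_j$ is a polynomial and that, giving $i_a$ the size $K_{\ell_a}$,
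$$\|g_j\|=O(K_j).\tag{5}$$

Immediately before each $\ell_a$, insert a copy of the original block $\ell_a$ with fresh variables. Call the resulting scheme $P^+$. Setting the exponents of the copies to zero recovers $P$. So the original blocks remain relevant, and $f_j^+$ is a polynomial. We obtain $g_j$ from $f_j^+$ by naming the exponents of the copies $i_a$ and identifying the variables inside the copies with their originals. Hence $g_j$ is a polynomial.

Let $m$ be a relevant block of $P^+$, and let $m_0$ be its original in $P$. Then $f_{m_0}$ arises from $f_m^+$ by setting some variables to zero and renaming the others to their originals. Induction on $m$ gives $K_m^+\ge K_{m_0}$. Consequently $K_j^+\ge\|g_j\|$.

The same induction gives $F_{P^+}\ge\Phi_j(K_j^+/K_j)$. By (3), $F_{P^+}=O(F_P)$. So (4) forces $K_j^+=O(K_j)$, which proves (5).

*Step 3: choosing the exponents.* Substitute $k_m=t_mK_m$ and $i_a=\tau_aK_{\ell_a}$, and evaluate at the states of the sequence. On a subsequence we have coefficientwise limits
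$$B/K_j\to\beta_j,\qquad g_j/K_j\to\xi_j(t,\tau),\qquad f_{\rm out}/F_P\to\eta(t).$$
By normalization, $\eta\neq0$, and $\beta_j$ and $\xi_j(t,0)$ are not both zero. Put $\gamma_j=\beta_j+|\xi_j(t,0)|$. It depends only on $t_1,\dots,t_{j-1}$.

Fix a small $\delta>0$. Choose $t_1,t_2,\dots\in(0,1)$ in order, with
$$t_m\le\delta\gamma_j\quad\text{for all }j\le m.$$
At each step, avoid the finitely many values that would make $\eta$, or a non-zero $\xi_j(t,0)$, vanish identically in the remaining variables. This keeps every $\gamma_j$ positive and gives $\eta(t)\ne0$. Set $k_j=\lfloor t_jK_j\rfloor$. Since $K_j\ge B\to\infty$, we have $k_j/K_j\to t_j$.

Blocks enclosing $j$ have larger numbers than $j$. So at every occurrence of $j$ we have $\tau_a\le t_{\ell_a}\le\delta\gamma_j$. If $\delta$ is small in terms of the coefficients of $\xi_j$, then
$$|\xi_j(t,\tau)-\xi_j(t,0)|\le\gamma_j/4.$$
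Eventually, therefore, the allowance at every occurrence of $j$ is at least $\gamma_jK_j/2\ge k_j/(2\delta)$.

A run of a loop in $P(k)$ makes $O(1+\sum k_j)$ iterations, where the sum is over that loop's blocks occurring in the run, and the constant depends only on $P$. For small $\delta$ and large $B$, the path $P(k)$ is thus a frugal execution. Its output has absolute value $(|\eta(t)|+o(1))F_P$. This contradicts $W^\circ/F\to0$. ∎

### 5.2 Marked paths

We now define the polynomials that the algorithm outputs. A *system* chooses, for each loop and each idempotent type of its rounds, a representative round $e$ of that type. The anchors form one system.

**Definition 5.2.** Fix a system. A *marked path* is a path in which *marks* $[Y,x]$ may be inserted at visits to loop heads. In a mark of a loop:

- $Y$ is $B$ or the variable of the loop;
- $x$ is a *marked round* of idempotent type, that is, a round which may contain marks of inner loops.

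A mark has the type of $x$. The *weight* ${\rm wt}$ of a marked path is 1 if it has no marks, and 0 otherwise. The mark $[Y,x]$ acts on polynomials as $Y\cdot\partial x$, where
$$\partial x=exe-{\rm wt}(x)\,e$$
and $e$ represents the type of $x$. A *term* is a polynomial $\pi Z$, where $\pi$ is a complete marked path.

Informally, a mark multiplies the effect of one more repetition by the number of repetitions available. A term with $r$ marks is homogeneous of degree $r+1$.

Number the marks of $\pi$ in the order in which they end. Recursively replace the $j$-th mark $[Y,x]$ by $e(xe)^{k_j}$. Define $w_j,f_j,f_{\rm out}$ for the resulting expression $P$ as before. Let $y_j=B$ if $Y=B$, and $y_j=f_j$ otherwise. Put
$$\Delta_jf=y_j\cdot(f|_{k_j=1}-f|_{k_j=0}).$$

**LEMMA 5.3.** *We have $\pi Z=\Delta_1\cdots\Delta_rf_{\rm out}$. If all terms with $r-1$ marks vanish, so do all terms with $r$ marks.*

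*Proof.* Apply $\Delta_r,\Delta_{r-1},\dots$, moving backwards through $\pi$. When $\Delta_j$ is reached, the part of the expression that can depend on $k_j$ has the form $w_j(xe)^{k_j}q$. Here $q$ does not involve $k$, and $w_j$ ends in $e$. Substitution is a ring homomorphism and rounds fix $Y$, so $\Delta_j$ yields
$$w_j(xe-1)(Yq).$$
If $x$ has no marks, this is the action of the mark. Otherwise block $j-1$ lies inside $x$, and $\Delta_{j-1}$ annihilates the summand $w_j(Yq)$, in agreement with ${\rm wt}(x)=0$.

For the second claim, evaluate $\Delta_2\cdots\Delta_rf_{\rm out}$ at $k_1=1$ and at $k_1=0$. The results are the terms obtained by replacing the first mark by $exe$ and by $e$. ∎

The *context* $I_p$ at a location $p$ is the ideal of polynomials $q$ such that $uq=0$ for every path $u$ from the start to $p$. It is homogeneous, and its members vanish at all states reached at $p$.

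Let $V_p$ be the real span, modulo $I_p$, of the polynomials $\pi Z$ for marked paths $\pi$ from $p$ to the end. A marked path from $p$ to $p'$ maps $V_{p'}$ into $V_p$. Call a system *good* if:

1. all terms with at least $D$ marks vanish, so that each $V_p$ lies in degrees at most $D$;
2. idempotent rounds at a head $p$ have only the eigenvalues 0 and 1 on $V_p$.

**LEMMA 5.4.** *The system of anchors is good, and each of its terms is $O(F)$.*

*Proof.* For this system, $P$ is a scheme. If it has irrelevant blocks, then $\Delta_j$ gives zero at the last of them. Otherwise $\|\Delta_jf\|\le\|f\|$, because the norm is submultiplicative, $\|y_j\|\le K_j$ and
$$\big\|f|_{k_j=1}-f|_{k_j=0}\big\|\le\|f\|/K_j.$$
So $|\pi Z|\le F_P=O(F)$. In particular terms have degree at most $D$, which gives the first condition.

Let $z$ be an idempotent round at $p$. Consider $uz^{n+\kappa}\pi Z$, where $u$ leads from the start to $p$ and $\pi$ is a marked path from $p$ to the end. Apply Lemma 5.3, and regard $z^nz^\kappa$ as one more group of the scheme. If the block of some mark is irrelevant, the result is zero. Otherwise it is built from $f_{\rm out}$ and relevant $f_j$. Either way it is a polynomial in $\kappa$.

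Now let $q\in V_p\otimes\mathbb C$ be an eigenvector of $z$ with eigenvalue $\rho$. Choose $u$ with $uq\neq0$. Then $\rho^{n+\kappa}uq$ is a polynomial in $\kappa$, so $\rho\in\{0,1\}$. ∎

### 5.3 The upper bound

Fix a good system, a loop with head $p$, and an idempotent type $g$ with representative $e$. Let $\nu=\max(1,\dim V_p)$. A *$g$-combination* is a formal real linear combination of marked rounds of this loop that have type $g$. Extend ${\rm wt}$ and $\partial$ linearly. Weight is multiplicative.

**LEMMA 5.5.** *Let each of $u,u'$ be a product of $\nu$ $g$-combinations of weight 1. Let $x$ be a $g$-combination of weight 0. On $V_p$, the operator $uxu'$ is a signed sum of at most $4^\nu$ operators*
$$y_1\,\partial(y_2xy_3)\,y_4.$$
*Each $y_i$ is a product of fewer than $\nu$ elements, taken from $e$ and the factors of $u,u'$.*

*Proof.* We first show that $g$-combinations of weight 0 have trace zero on $V_p$. A round containing a mark raises degrees, so its trace is zero.

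For unmarked rounds, let $\Lambda$ consist of the classes in $V_p$ of integer polynomials. This is a lattice spanning $V_p$, and it is invariant under rounds. Two rounds of type $g$ agree modulo 3 on integer polynomials, so they agree on $\Lambda/3\Lambda$. Their characteristic polynomials have the form $t^a(t-1)^{a'}$ and are congruent modulo 3, hence equal. So all unmarked rounds of type $g$ have the same trace.

The $g$-combinations of weight 0 therefore form an algebra of operators with trace zero. If $u=a_1\cdots a_\nu$, it follows that
$$(a_1-e)\cdots(a_\nu-e)=0.$$
Expanding writes $u$ as a signed sum of products $y_1ey_2$. Likewise $u'$ is a signed sum of products $y_3ey_4$. Finally, $e(y_2xy_3)e=\partial(y_2xy_3)$, since the weight is 0. ∎

**LEMMA 5.6.** *For a good system, there are finitely many terms $q_i$ with $W=O(\max_i|q_i|)$.*

*Proof.* We prove the following by induction on a subcommand with entry $p$ and exit $p'$.

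> For each execution of the subcommand, from a state $v$ reached at $p$ to a state $v'$, there is a linear combination $a$ of marked paths through it such that $q(v')=(aq)(v)$ for all $q\in V_{p'}$. The combination has weight 1, and its paths have the type of the executed path. The paths come from a fixed finite set, and the coefficients are uniformly bounded.

Applied to the whole program and $q=Z$, this proves the lemma. Assignments and choice are immediate. For sequential composition, multiply the two combinations.

Consider a run of `loop X` with $T$ iterations. By induction its effect on the space at the head is $a_1\cdots a_T$, with one combination per iteration. By Ramsey's theorem there is a constant $R$ such that any $R$ consecutive factors contain $2\nu+2$ consecutive segments of one idempotent type. Their product can be written
$$y\,u\,ss'\,u'\,y'=y\,u\,s\,u'\,y'+y\,u\,(ss'-s)\,u'\,y',$$
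where $s,s'$ are single segments and $u,u'$ have $\nu$ segments each.

The first summand is a shorter product of the same type. Call the second an *increment*. By Lemma 5.5, an increment is a bounded combination of operators $y''(\partial x)y'''$ from a fixed finite set, again of the same type.

Apply this identity to the first $R$ factors repeatedly, until fewer than $R$ factors remain. The product becomes a short product plus at most $T$ summands, each an increment followed by a product of at most $T$ factors. Expand those products in the same way, to depth $D$. For each $j\le D$ we obtain at most $T^j$ summands
$$J_1\cdots J_j\,a,$$
where the $J_i$ are increments, and $a$ has fewer than $R$ factors if $j<D$.

Let $\Theta=B\pm X$, with the sign chosen so that $\Theta(v)$ is the allowance. Multiplication by $\Theta$ commutes with all marked rounds of the loop. Hence
$$(J_1\cdots J_jaq)(v)=\Theta(v)^{-j}\,\big((\Theta J_1)\cdots(\Theta J_j)aq\big)(v).$$
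Moreover, $\Theta\,\partial x$ is the action of $[B,x]\pm[X,x]$. So the summands with $j=D$ have at least $D$ marks and vanish. The others involve only finitely many marked paths, and their total coefficient is bounded because $T^j\le\Theta(v)^j$. The summand with $j=0$ has weight 1, and the rest have weight 0. ∎

### 5.4 The algorithm and its correctness

It remains to replace the anchors by a computable system. For each loop and each idempotent type of its rounds, find any round $z$ of that type by searching a finite graph. Take $E=z^n$ as the representative. Call this the *standard system*.

**LEMMA 5.7.** *The standard system is good, and its terms lie in the span of the terms of the anchor system.*

*Proof.* Work in the spaces $V_p$ of the anchor system. We show that each standard marked path acts as a combination of anchor-marked paths of the same type, with the same total weight. By induction on nesting, it suffices to treat a mark $[Y,x]$ in which $x$ has already been replaced by a $g$-combination.

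On linear forms, $E$ is the direct sum of an invertible map and zero. The same therefore holds on polynomials of each degree. By Lemma 5.4, it follows that $E(1-E)^\nu=0$ on $V_p$.

Consider the formal polynomials $\varphi=1-(1-E)^\nu$ and $\psi=\varphi^2/E$. Neither has a constant term, so both are $g$-combinations, and both have weight 1. On $V_p$ we have $E=E\varphi=E\psi E$. Thus
$$ExE-{\rm wt}(x)E=(E\varphi^{\nu-1})\,\big(x-{\rm wt}(x)\psi\big)\,(E\varphi^{\nu-1}).$$
Apply Lemma 5.5 and multiply by $Y$ to obtain the required combination.

The spaces of the standard system are consequently invariant subspaces of those of the anchor system. Both conditions of goodness pass to them. ∎

*Proof of Theorems 4.2 and 2.1.* Lemma 4.7 shows that (C1) and (C2) are necessary. Lemmas 5.4 and 5.6 show that they are sufficient. Lemma 4.3 decides them.

If they hold, compute for $r=0,1,\dots$ a basis of the span of the standard terms with $r$ marks. To do so, represent a marked path by its weight together with its action on polynomials of degree at most $r+1$. Classify marked paths and marked rounds by endpoints, type and number of marks, up to $r$. Concatenation is bilinear in this representation, and forming a mark is linear. So the spans of the classes are the least solution of finitely many inclusions between finite-dimensional spaces, and saturation finds it.

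Stop at the first $r$ for which all terms vanish. Such an $r$ exists by Lemma 5.7, and Lemma 5.3 shows that nothing is missed. Output the bases found, as $q_1,\dots,q_s$. Then $W=O(\max|q_i|)$ by Lemma 5.6. Also $\max|q_i|=O(F)$ by Lemmas 5.7 and 5.4. Lemma 5.1 completes the proof. ∎

## 6 Multiplication and Space Bounds

### 6.1 Multiplication

*Proof of Theorem 2.2.* Let $D$ bound the degree. For each monomial $X^\alpha$ with $1\le|\alpha|\le D$, introduce a variable $X_\alpha$. It holds the current value of $X^\alpha$, regarded as a polynomial in the inputs and truncated above degree $D$.

No value has a constant term, so monomials with $|\alpha|>D$ truncate to zero. Each assignment therefore updates the $X_\alpha$ by an integer linear map. Such a map can be written in $L_\pm$ using scratch variables. The variables with $|\alpha|=1$ hold the true values, and we use them as loop bounds, slack and output.

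The original program behaves as this linear program does on the initial states $\iota$ formed by the monomials, with fresh parameters for the scratch variables. By Lemma 4.7 and Theorem 4.2, the linear program is polynomially bounded on these states exactly when it is so on all states. Apply Theorem 2.1 and substitute $\iota$ into the $q_i$.

To find $D$, try $D=1,2,\dots$. The first value on a path to exceed degree $D$ has degree at most $2D$. It is therefore visible in the span of the path substitutions truncated above degree $2D$, and saturation computes this span at each location.

Finally, suppose all values are $O(|v|^D)$ throughout the computation. Any given path is executable whenever $B$ is large enough. So the polynomials it computes have degree at most $D$. ∎

### 6.2 De-allocation

*Proof of Theorem 2.3.* We first translate the control part of the program into $L_\pm$. Replace each `X := Y*Y'` by

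```
T := 0;  loop Y { T := T+Y' };  X := T
```

and give all loops slack.

On positive inputs, the set of variables that are zero in the original program depends only on the path. A finite automaton tracks this set, as in [1]. Call a path *legal* if it never iterates a loop whose variable is zero according to the automaton.

Within $L_\pm$ we can force the output to be zero on illegal paths. Keep an extra copy of the variables for each automaton state. The copy for the current state holds the values, and the others hold zero. An illegal step resets all copies. The output is the sum of its copies.

Suppose that all inputs are at least $B\ge1$. The translation has two properties.

1. Every execution of the original is reproduced, with the same values, by a legal execution of the translation.
2. Every legal frugal execution of the translation follows an execution of the original, with values between zero and the true ones.

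The first is clear. The second follows by induction along the execution. A non-zero true value $Y$ is at least $B$, so a frugal loop on that variable makes at most $(Y+B)/2\le Y$ iterations.

We use the translation twice. Each time it gives a program with
$$W^\circ\le Q\le W\tag{6}$$
on these inputs, where $Q$ is the quantity of interest. Auxiliary variables are initialized by the program, so they can be given fresh parameters in Lemma 4.7. By that lemma and Theorem 4.2, $Q$ is polynomially bounded on positive inputs exactly when $W$ is polynomially bounded. In that case Theorem 2.1, with $B$ fixed at its threshold $b$, gives a tight bound for $Q$ on inputs at least $b$.

The threshold $b$ need not be known. If a term $q$ is split according to powers of $B$, each part is again in the span of the terms, because no assignment of the translation needs to read $B$. In fact each term is a power of $B$ times a polynomial free of $B$. So substituting $B=1$ changes the bound only by a constant factor.

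*First use.* Let $Q$ be the size of the largest block allocated or released. Start with $Z=0$ and replace each `alloc X` or `free X` by `choose Z := X or skip`. Properties 1 and 2 give (6).

Since $Q\le2S$, if $Q$ is not polynomially bounded then neither is $S$. Otherwise we obtain $D$ with $Q=O(|x|^D)$. Every legal path of the original is executable on all large inputs. So block sizes along legal paths are polynomials of degree at most $D$.

*Second use.* Add the variables $X_\alpha$ of Section 6.1 for monomials in the original variables, and update them according to the original assignments. They do not control loops. On legal paths they give the exact block sizes, whatever the degrees of other variables. Use them to maintain the balance $M$. Start with $Z=0$ and insert `choose Z := M or skip` after each change of $M$. Now (6) holds with $Q=S$.

It remains to cover inputs containing zeros. A path executable on $x$ is executable on all $x'\ge x$, and its balance at any moment is a polynomial of degree at most $D$. Interpolation from the box $x+\{1,\dots,D+1\}^n$ extends a polynomial bound from positive inputs to all inputs. ∎

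## 7 Can we take it further?

### Removing the slack

*Proof of Theorem 2.4.* We reduce from the halting problem for two-counter machines started with zero counters. Numbers are stored as multiples of an input $U$. Each control state $s$ has a flag $A_s$. The current flag holds $U$ and the others hold 0.

A transition from $s$ to $s'$ first sets $A:=A_s$ and resets all flags. It then performs its operations, and finally sets $A_{s'}:=A$ and $Z:=Z+A$. A decrement of $X$ is coded as

```
T := 0;  loop X { T := A };  A := T;  X := X-U
```

Decrementing zero, or choosing a transition from the wrong state, makes all flags zero for good. After that, $Z$ no longer changes.

The program sets $Z=0$, initializes the flags, and guesses a budget $K\in\{0,\dots,|U|\}$, measured in units of $U$. It then runs an exponentially bounded loop whose body chooses a transition. The transitions perform repeated *passes*:

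- A pass starts by setting a clock and a reserve to $K$, and both counters to 0.
- Each machine instruction decrements the clock. Increments and decrements move one unit between the reserve and a counter. A zero branch resets the counter, without testing it.
- On halting, $K$ becomes the sum of the reserve and the counters, and a new pass starts.

If the machine halts, a faithful pass with a large budget can be repeated indefinitely, and $Z$ grows exponentially. If it does not halt, every completed pass has reset a non-zero counter and so has decreased $K$. There are then at most $|U|+1$ passes, each of at most $|U|+2$ transitions, and $|Z|=O(|U|^3)$. ∎

### Overdrawn balances

Theorem 2.3 bounds the absolute value of the balance. If programs may release more than they hold, the one-sided question is undecidable. Given an integer polynomial $f$, write $y(1-f(x)^2)=p-p'$, where $p,p'$ have non-negative coefficients and no constant term. Repeat "allocate $p$, release $p'$" in an exponentially bounded loop. The balance has a polynomial upper bound exactly when $f$ has no zero over $\mathbb N$. This is Hilbert's tenth problem.

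### Unrestricted multiplication

We do not decide polynomial boundedness for $L_\pm$ with multiplication of unbounded degree. That problem is at least as hard as the Skolem problem. Let $X$ run through $a_0U,a_1U,\dots$ for an integer linear recurrence $(a_i)$, and perform `Z := Z*X` in each iteration. Then $Z$ is polynomially bounded exactly when some $a_i$ is zero.

### Other challenges

We give no complexity bound, since the test for (C1) relies on Noetherianity. Our proof also does not compute the constants $c$ and $b$ of Theorem 2.1.

## 8 Conclusion

Exact subtraction is compatible with a complete growth-rate analysis of additive programs, even when its results control loops, provided the loops have slack. In that setting, super-polynomial growth has two causes, both decidable. When neither is present, finitely many computable polynomials describe the worst case at every input with enough slack. The same analysis decides polynomial space for $L_r$ programs that release memory without overdrawing it.
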